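\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsthm,amssymb}
\usepackage{fullpage}
\usepackage[linesnumbered,ruled]{algorithm2e}
\usepackage[round]{natbib}

\newcommand{\R}{\mathbb R}
\newcommand{\ball}{\operatorname{ball}}
\newcommand{\ang}[1]{\left\langle #1\right\rangle}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newtheorem{observation}{Observation}
\newtheorem{lemma}{Lemma}
\allowdisplaybreaks

\begin{document}

\title{A Threshold at Dimension Two for the Worst-Case Relay Attack Problem with Bounded Local Data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the worst-case relay attack problem, an attacker disables a limited number of relays to maximize load shed. The operator re-dispatches by DC optimal power flow (DCOPF), with thermal limits and with phase angles in $[-\pi,\pi]$. The methods that scale give only lower bounds, because the known valid bounds on the DCOPF duals grow with the network.
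We show that what can be achieved depends sharply on the dimension of the network, where dimension $\alpha$ means that $O(r^\alpha)$ buses and lines lie within $r$ hops of any bus.
We assume that susceptances and nonzero demands lie between fixed positive constants, that thermal limits are bounded below, that relays act locally, and that every load has a relay. Generators may be placed and sized arbitrarily.

In dimension two, DCOPF has an optimal dual solution bounded by a constant independent of the size of the network and of the attack. From this we obtain a polynomial-time algorithm that, for every budget, gives upper and lower bounds on the worst case differing by at most any fixed fraction of the total demand. If the intact network can serve its demand with a fixed margin, the algorithm is a multiplicative approximation scheme, and the network flow lower bound of Johnson and Dey is within a constant factor of optimal.

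In every dimension $\alpha>2$, even with a margin, the duals and the ratio of the optimum to the network flow bound can be linear in the number $n$ of buses, and approximation within $n^{1-\varepsilon}$ is NP-hard.
The results are asymptotic. Our constants are very large, and we prove that the dual bound must depend exponentially on the local data and fails without the angle bounds.
\end{abstract}

\section{Introduction}\label{sec:intro}

A cyber attack on protective relays can disconnect equipment in many parts of a transmission grid at once. A planner facing this threat needs both a damaging attack to defend against and an assurance that no other attack is much worse. The first is a lower bound on the worst case, and the second is an upper bound.

We study the \emph{worst-case relay attack problem} as formulated by \citet{JD}. An attacker selects at most $U$ relays, and every line, generator, and load that they control is lost. The defender then minimizes load shed by solving a DC optimal power flow (DCOPF) problem on what remains. We ask on which networks the optimal value can be bounded from both sides at scale.

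Interdiction with a DCOPF defender goes back to \citet{SWB04}. \citet{MAG} and \citet{Arroyo} turn such models into mixed integer linear programs, which are exact when given valid bounds on the defender's dual variables. \citet{KLPS} show that such bounds are hard to certify for general bilevel programs, so they have to come from the structure of the application.

\citet{SWB09} reach networks with thousands of buses by assuming that losing a set of components adds no more load shed than the power those components were carrying. This can fail under congestion. Indeed, load shed is not even monotone in the attack \citep{BV}. \citet{SMBP} relate the assumption to a dual bound of $1$, and their exact method replaces $1$ by the total load of the system. The heuristic bound remains in use in recent work because it converges faster \citep{CSBV}.

\citet{JD} drop Ohm's law, so that the defender solves a network flow problem whose duals are at most $1$. Evaluating the resulting attack with DCOPF gives their \emph{network flow lower bound} (NFLB). Disregarding angle bounds, they prove it exact when thermal limits are large relative to the total load. They observe that it is also good on congested networks, and they leave upper bounds as an open direction. For network flow defenders there are also approximation algorithms \citep{CZ} and pseudo-polynomial algorithms on planar graphs \citep{Phillips,Zenklusen}. These rest on the duality of flows and cuts, which DCOPF lacks.

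We show that, for networks with bounded local data, the size of the duals, the quality of NFLB, and the existence of scalable upper bounds all change at the same point. Say that a network has dimension $\alpha$ if $O(r^\alpha)$ buses and lines lie within $r$ hops of any bus. A network laid out on a map with bounded density and bounded line lengths has dimension two, whether or not its lines cross. Table~\ref{table:summary} shows what happens at and above this value.

\begin{table}[ht]
\centering\small
\caption{Worst-case behavior on $n$-bus instances with bounded local data and a fixed margin (Definitions~\ref{def:regular} and~\ref{def:margin}). The optimal value is $z^*$.}\label{table:summary}
\begin{tabular}{l|l l}
\hline
 & Dimension $2$ & Any dimension $\alpha>2$\\
\hline
Smallest valid bound on the thermal limit duals & $O(1)$ & $\Theta(n)$\\
Ratio of $z^*$ to NFLB & $O(1)$ & $\Theta(n)$\\
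Polynomial-time approximation of $z^*$ & within $1+\varepsilon$ & NP-hard within $n^{1-\varepsilon}$\\
\hline
\end{tabular}
\end{table}

The threshold is the one that separates recurrent from transient electrical networks \citep{DS,LP}. In dimension two, the effective resistance from a bus to the buses at distance $r$ tends to infinity with $r$. Since angles are bounded, the power on a saturated line must then be mostly produced and consumed nearby, which suggests that congestion can be relieved at a local price. The difficulty is that every re-dispatch changes flows throughout the network and may overload other lines. We handle this by working with all of the prices at once. Above dimension two the resistance can stay bounded, and a single line can constrain a constant fraction of the load.

Our contributions are as follows.
\begin{enumerate}
\item We prove a dual bound that applies to any network and is independent of size for two-dimensional networks with bounded local data. There it makes the assumption of \citet{SWB09} true up to a constant factor.
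\item On the same networks, we give an approximation scheme for every budget. Its error is a fraction of the total demand in general, and a fraction of the optimum when there is a margin.
\item We prove the lower bounds in the last column of Table~\ref{table:summary}, with one relay per bus and a single thermal limit that can bind.
\end{enumerate}

Several of our tools are borrowed. \citet{BG} explain that DCOPF prices obey circuit laws. We combine this fact with cutoff estimates of Caccioppoli type from elliptic regularity theory and with the logarithmic cutoffs used to prove recurrence \citep{LP}. The algorithm follows the shifting idea of \citet{Baker} and uses the partitions of \citet{CKR}. The lower bounds use stretched binary trees like those in \citet{DS}. Dense subgraph problems were used to prove hardness of flow interdiction by \citet{Wood} and \citet{CZ}.

Section~\ref{sec:formulation} gives the model, Section~\ref{sec:restriction} describes the algorithm, Section~\ref{sec:theory} states the main results, and Section~\ref{sec:conclusion} concludes. Proofs are in Appendix~\ref{sec:proofs}.

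\section{Problem Formulation}\label{sec:formulation}

This section fixes the notation, the model, and the class of instances that we study. Each bus has one generator and one load, either of which may have size zero.

\subsection{Nomenclature}

\subsubsection{Sets}
\begin{description}
\item[$\mathcal B,\ \mathcal K,\ \mathcal R$] Buses, lines, and relays, with $n=|\mathcal B|$
\item[$\ball(b,r)$] Buses within $r$ hops of bus $b$ in the intact network
\end{description}
Each relay controls some lines, generators, and loads. It \emph{touches} the ends of those lines and the buses of those generators and loads.

\subsubsection{Parameters}
\begin{description}
\item[$B_k,\ \overline F_k$] Susceptance and thermal limit of line $k$, both positive
\item[$\overline P_b,\ D_b$] Generation capacity and demand at bus $b$, both nonnegative
\item[$U$] Number of relays that may be attacked
\end{description}

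\subsubsection{Variables}
\begin{description}
\item[$A$] Set of attacked relays
\item[$\theta_b,\ p_b,\ l_b$] Phase angle, generation, and load shed at bus $b$
\item[$f_k$] Flow on line $k$
\item[$\mu_b$] Price at bus $b$, that is, the dual of its balance constraint
\item[$\lambda_k,\ \kappa_b$] Signed duals of the thermal limit of line $k$ and the angle bound of bus $b$
\end{description}
For a line $k=(b,c)$ and $x\in\R^{\mathcal B}$, let $\nabla x_k=x_b-x_c$. Let $B$ be the diagonal matrix of susceptances and $L=\nabla^\top B\nabla$. The \emph{energy} of $x$ is $E(x)=\sum_kB_k(\nabla x_k)^2$. We write $t^+=\max\{t,0\}$.

\subsection{Worst-Case Relay Attack Formulation}

Given an attack $A$, the \emph{surviving network} is obtained by deleting the lost lines and setting the lost capacities and demands to zero. We mark its data with $A$, and let $\Delta(A)$ be the total demand of the lost loads. The load shed caused by $A$ is
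\begin{equation}\label{eq:primal}
\begin{aligned}
z(A)=\Delta(A)+\min_{\theta,f,p,l}\quad&\sum_b l_b\\
\text{s.t.}\quad&L_A\theta=p-D^A+l,\\
&f_k=B_k\nabla\theta_k,\quad |f_k|\le\overline F_k\qquad\forall k\in\mathcal K^A,\\
&0\le p\le\overline P^A,\quad 0\le l\le D^A,\quad -\pi\le\theta\le\pi .
\end{aligned}
\end{equation}
The problem is to find $z^*=\max\{z(A):|A|\le U\}$. This is model (1) of \citet{JD}.

The dual of \eqref{eq:primal} can be written without constraints. For $\mu\in\R^{\mathcal B}$ and $\lambda\in\R^{\mathcal K^A}$, put $\xi=\nabla\mu+\lambda$ and $\kappa=-\nabla^\top B\xi$ on the surviving network, and let
\begin{align*}
\Psi_A(\mu,\lambda)&=\sum_b\overline P^A_b\mu_b^++\sum_{k\in\mathcal K^A}\overline F_k|\lambda_k|+\pi\sum_b|\kappa_b|,\\
\Phi_A(\mu,\lambda)&=\sum_bD^A_b\min\{\mu_b,1\}-\Psi_A(\mu,\lambda).
\end{align*}
Linear programming duality gives
\begin{equation}\label{eq:dual}
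z(A)=\Delta(A)+\max_{\mu,\lambda}\Phi_A(\mu,\lambda).
\end{equation}
Since $\Phi_A(0,0)=0$, every optimal solution has $|\lambda_k|\le\|D\|_1/\overline F_k$. This bound grows linearly with the system.

\subsection{Dimension and Local Data}

\begin{definition}\label{def:regular}
Let $\alpha\ge2$ and let $\Gamma$ be a positive integer. An instance is \emph{$(\alpha,\Gamma)$-regular} if:
\begin{enumerate}
\item[(i)] for every bus $b$ and integer $r\ge1$, the set $\ball(b,r)$ contains at most $\Gamma r^\alpha$ buses, and at most $\Gamma r^\alpha$ lines have an end in it;
\item[(ii)] all susceptances and nonzero demands lie in $[1/\Gamma,\Gamma]$, and all thermal limits are at least $1/\Gamma$;
\item[(iii)] any two buses touched by the same relay are within $\Gamma$ hops, and every nonzero load is controlled by some relay.
\end{enumerate}
\end{definition}

``Bounded local data'' means that $\Gamma$ stays fixed as the network grows. The definition does not restrict generation, and it allows arbitrarily large regions with neither generation nor load. For $\Gamma\ge2$, condition (iii) holds with \emph{one relay per bus}, controlling the generator, load, and lines at that bus. This is the setting of the experiments in \citet{JD}.

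\begin{definition}\label{def:margin}
An instance has \emph{margin} $\sigma>0$ if the intact network can serve the demand $(1+\sigma)D$ without shedding load.
\end{definition}

A margin is a property of the intact network only. An attack may still cause heavy congestion.

\section{Cluster Restriction}\label{sec:restriction}

The network flow restriction amounts to imposing $\xi=0$ in \eqref{eq:dual}. We restrict the dual differently, by forcing prices to vanish near the boundaries of a partition into small clusters. The partitions come from the following lemma.

\begin{lemma}\label{lem:partition}
For all positive integers $\Gamma$ and $j$ there is a constant $C$ with the following property. Given a $(2,\Gamma)$-regular instance, one can list in time $Cn$ at most $C$ partitions of $\mathcal B$ into clusters of at most $C$ buses, such that for each bus $b$, the set $\ball(b,2^j+\Gamma)$ lies in a single cluster in all but at most a $1/j$ fraction of the listed partitions.
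\end{lemma}

The \emph{core} of a cluster $Q$ is $Q^\circ=\{b:\ball(b,\Gamma)\subseteq Q\}$. Let $\Delta_Q(A)$ be the demand of the lost loads in $Q^\circ$, and define
\[
z_Q(A)=\Delta_Q(A)+\max\{\Phi_A(\mu,\lambda):\ \mu=0\text{ outside }Q^\circ,\ \lambda=0\text{ on lines with no end in }Q^\circ\}.
\]
The \emph{cluster restriction} of a partition is
\begin{equation}\label{eq:cluster}
\max_{|A|\le U}\ \sum_Qz_Q(A).
\end{equation}

\begin{observation}\label{obs:separate}
For every attack, $\sum_Qz_Q(A)\le z(A)$. Moreover, $z_Q(A)$ depends only on the attacked relays that touch $Q^\circ$, and these relays touch no bus outside $Q$.
\end{observation}

Indeed, a pair $(\mu,\lambda)$ allowed in $z_Q(A)$ has $\kappa=0$ outside $Q$. Hence $\Phi_A$ is additive over such pairs from different clusters, and the inequality follows from \eqref{eq:dual}. The second statement follows from the definition of $z_Q$ and condition (iii).

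Thus \eqref{eq:cluster} only asks how to divide the budget among independent clusters. Once duplicate relays are discarded, boundedly many relays touch each core. This gives Algorithm~\ref{algo}.

\begin{algorithm}[ht]
\DontPrintSemicolon
\KwIn{A $(2,\Gamma)$-regular instance and an accuracy parameter $j$}
\KwOut{An attack $\hat A$ and a number $\hat z\le z(\hat A)$}
Discard duplicate relays and list the partitions of Lemma~\ref{lem:partition}.\;
For each partition, each cluster $Q$, and each set of relays touching $Q^\circ$, compute $z_Q$ by a linear program of bounded size.\;
For each partition, solve \eqref{eq:cluster} by dynamic programming over the clusters and the budget used.\;
Return the largest value $\hat z$ found and an attack $\hat A$ attaining it.\;
\caption{Cluster Bound}\label{algo}
\end{algorithm}

For fixed $\Gamma$ and $j$, the algorithm uses $O((n+|\mathcal R|)^2)$ arithmetic operations. The next section shows that it also yields an upper bound.

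\section{Theoretical Analysis of the Dual Variables and the Cluster Restriction}\label{sec:theory}

Our first result does not assume regularity. It bounds the duals by the demand near a line, where nearness is measured by any function of small energy.

\begin{theorem}\label{thm:cutoff}
Let $0<\tau\le1$ satisfy $\overline F_k\ge\tau B_k$ for all lines. For each line $k$, let $\varphi^k:\mathcal B\to[0,1]$ equal $1$ at both ends of $k$ and satisfy $E(\varphi^k)\le10^{-6}\tau^4B_k$ in the intact network. Then for every attack, \eqref{eq:dual} has an optimal solution with
\[
\|\mu\|_\infty,\ \|\lambda\|_\infty\ \le\ \max\Big\{1,\ \frac{900}{\tau^3}\max_k\frac1{B_k}\sum_b(\varphi^k_b)^2D_b\Big\}.
\]
\end{theorem}

The proof is in Appendix~\ref{sec:proof-cutoff}. The choice $\varphi^k\equiv1$ is always allowed, and it gives a bound proportional to the total demand. In dimension two, functions of bounded support can have arbitrarily small energy. This gives the DCOPF counterpart of the bound of $1$ for network flow.

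\begin{theorem}\label{thm:duals}
For every $\Gamma$ there is a constant $M=2^{O(\Gamma^{11})}$ such that, for every $(2,\Gamma)$-regular instance and every attack, \eqref{eq:dual} has an optimal solution with $\|\mu\|_\infty,\|\lambda\|_\infty\le M$. In particular, the duality-based single-level reformulation is exact when all of its multipliers for balance, dispatch, load shed, thermal limits, and Ohm's law are bounded by $3M$.
\end{theorem}

This has consequences for two existing methods.

\begin{corollary}\label{cor:cuts}
Consider a $(2,\Gamma)$-regular instance.
\begin{enumerate}
\item[(a)] For every feasible dispatch $(\theta^0,f^0,p^0,l^0)$ of the intact network and every attack $A$,
\[
z(A)\le\sum_bl^0_b+2M\Big(\sum_{\text{lost lines}}|f^0_k|+\sum_{\text{lost generators}}p^0_b+\sum_{\text{lost loads}}(D_b-l^0_b)\Big).
\]
\item[(b)] If the intact network can serve its demand, then $z^*\le C\cdot\mathrm{NFLB}$ for every budget, where $C$ depends only on $\Gamma$.
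\end{enumerate}
\end{corollary}

Theorem~\ref{thm:duals} and Corollary~\ref{cor:cuts} are proved in Appendix~\ref{sec:proof-duals}. Bounded prices can also be cut off along cluster boundaries at a small cost, and this is what makes the cluster restriction accurate.

\begin{theorem}\label{thm:scheme}
Let $\varepsilon>0$.
\begin{enumerate}
\item[(a)] There is $j=j(\Gamma,\varepsilon)$ such that, on every $(2,\Gamma)$-regular instance and for every budget, Algorithm~\ref{algo} returns $\hat A$ and $\hat z$ with
\[
\hat z\le z(\hat A)\le z^*\le\hat z+\varepsilon\|D\|_1 .
\]
\item[(b)] There is $j=j(\Gamma,\varepsilon,\sigma)$ such that, on every $(2,\Gamma)$-regular instance with margin $\sigma$ and for every budget,
\[
\hat z\le z(\hat A)\le z^*\le(1+\varepsilon)\hat z .
\]
\end{enumerate}
\end{theorem}

The proof is in Appendix~\ref{sec:proof-scheme}. The exponent of the running time does not depend on $\varepsilon$, $\sigma$, $\Gamma$, or $U$.

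\subsection{Tightness of Theorems \ref{thm:duals} and \ref{thm:scheme}}

Any increase in the dimension destroys the dual bound and the multiplicative guarantees.

\begin{theorem}\label{thm:lower}
For every $\alpha>2$ there is a $\Gamma$ such that the following hold on $(\alpha,\Gamma)$-regular instances with margin $1$, unit susceptances, demands in $\{0,1\}$, maximum degree $4$, and one relay per bus.
\begin{enumerate}
\item[(a)] There are arbitrarily large planar instances with $U=1$, $\mathrm{NFLB}=1$, and $z^*\ge n/\Gamma$. Their optimal attack is unique, and each of its optimal dual solutions has $\|\lambda\|_\infty\ge n/\Gamma$.
\item[(b)] For every $\varepsilon\in(0,1)$, it is NP-hard to approximate $z^*$ within a factor $n^{1-\varepsilon}$.
\end{enumerate}
\end{theorem}

These bounds are essentially the largest possible. In any regular instance, optimal duals have $\|\lambda\|_\infty\le\Gamma^2n$, and disconnecting one load is a $\Gamma^2n$-approximation. Part (a) also shows that planarity cannot replace dimension two in Theorem~\ref{thm:duals}.

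The construction, given in Appendix~\ref{sec:proof-lower}, has many generators, each adjacent to its own load. Two trees of bounded resistance bring the average generator angle and the average load angle to the two ends of one line. The flow on that line is then proportional to the total load served.

The last result shows the limits of what can be improved within dimension two. It is proved in Appendix~\ref{sec:proof-limits}.

\begin{proposition}\label{prop:limits}
For $(2,\Gamma)$-regular instances:
\begin{enumerate}
\item[(a)] the constant $M$ in Theorem~\ref{thm:duals} must be $2^{\Omega(\Gamma)}$;
\item[(b)] if the angle bounds are removed from \eqref{eq:primal}, then for some fixed $\Gamma$ there are instances in which every optimal dual solution has $\|\lambda\|_\infty=\Omega(\sqrt n)$;
\item[(c)] for some fixed $\Gamma$, computing $z^*$ exactly is NP-hard, even with margin $1$.
\end{enumerate}
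\end{proposition}

\section{Conclusion}\label{sec:conclusion}

For networks with bounded local data, dimension two is the boundary of tractability for the worst-case relay attack problem. At that dimension the DCOPF duals are bounded independently of size and, given a margin, the worst case can be approximated to any fixed relative accuracy in polynomial time. In any higher dimension the duals can be linear in the size, and no polynomial-time upper bound is always within a factor $n^{1-\varepsilon}$ unless $\mathrm P=\mathrm{NP}$.

Our constants are far too large to use in a solver, and we have made no computational study. Proposition~\ref{prop:limits}(a) shows that practical dual bounds must use more information than $\Gamma$. A sharper form of Theorem~\ref{thm:cutoff}, with the functions $\varphi^k$ optimized for a given grid, is one possible route. It also remains open whether the margin in Theorem~\ref{thm:scheme}(b) is needed for a multiplicative approximation scheme, and whether the same threshold appears with an AC defender.

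\appendix
\section{Proofs of Theorems}\label{sec:proofs}

Once an attack is fixed, $\nabla$, $L$, $E$, and sums over lines refer to the surviving network unless we say otherwise. An attack cannot increase the energy of a function.

Products of vectors are entrywise. For $x\in\R^{\mathcal B}$, let $\bar x_k$ be the average of $x$ over the two ends of line $k$. Then
\[
\nabla(xx')=\bar x\,\nabla x'+\bar x'\,\nabla x,\qquad \overline{xx'}=\bar x\,\bar x'+\tfrac14\nabla x\,\nabla x'.
\]
For a vector $y$ indexed by lines, let $\ang y=\sum_kB_ky_k$ and $\|y\|_B=\ang{y^2}^{1/2}$. The definition of $\kappa$ says that
\begin{equation}\label{eq:test}
\ang{\xi\,\nabla g}+\sum_b\kappa_bg_b=0\qquad\text{for all }g\in\R^{\mathcal B}.
\end{equation}

We record two consequences. First, take any $\theta,p,l$, and let $f=B\nabla\theta$ and $\rho=L\theta-p+D^A-l$. Using \eqref{eq:test} with $g=\theta$ gives
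\begin{equation}\label{eq:gap}
\begin{aligned}
\sum_bl_b+\mu^\top\rho-\Phi_A(\mu,\lambda)={}&\sum_b\big[(1-\mu_b)l_b+D^A_b(\mu_b-1)^+\big]+\sum_b\big[\overline P^A_b\mu_b^+-\mu_bp_b\big]\\
&+\sum_k\big[\overline F_k|\lambda_k|-\lambda_kf_k\big]+\sum_b\big[\pi|\kappa_b|-\kappa_b\theta_b\big].
\end{aligned}
\end{equation}
Every bracket is nonnegative when the inequalities of \eqref{eq:primal} hold. Second, take $g=w\mu$ in \eqref{eq:test} and use $2\xi\nabla\mu=\xi^2+(\nabla\mu)^2-\lambda^2$. For every $w\in\R^{\mathcal B}$ this gives
\begin{equation}\label{eq:energy}
\ang{\bar w\big(\xi^2+(\nabla\mu)^2\big)}=\ang{\bar w\lambda^2}-2\sum_bw_b\kappa_b\mu_b-2\ang{\xi\,\bar\mu\,\nabla w}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:cutoff}}\label{sec:proof-cutoff}

Fix an attack and an optimal solution of \eqref{eq:primal}, and let $d=L\theta$ be its injections. A pair $(\mu,\lambda)$ is optimal exactly when every bracket in \eqref{eq:gap} vanishes. For such a pair, $\mu_b<0$ forces $p_b=0$, and $\mu_b>1$ forces $l_b=D^A_b$. Therefore
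\begin{equation}\label{eq:sign}
\mu_b<0\ \Rightarrow\ d_b\le0,\qquad \mu_b>1\ \Rightarrow\ d_b\ge0,\qquad\text{and}\qquad\mu_bd_b\ge-D_b\ \text{ for all }b.
\end{equation}
Call a line \emph{saturated} if $|f_k|=\overline F_k$. Only saturated lines have $\lambda_k\ne0$. We begin with a maximum principle.

\begin{lemma}\label{lem:max}
There is an optimal pair $(\mu,\lambda)$ with the following property. If $\max_b\mu_b>1$, then the maximum is attained at an end of a saturated line, and if $\min_b\mu_b<0$, then so is the minimum.
\end{lemma}

\begin{proof}
The optimal pairs form a nonempty polyhedron, so we may choose one that minimizes $\sum_b\operatorname{dist}(\mu_b,[0,1])$. Suppose that $\max\mu>1$ and that no saturated line meets the set $S$ where the maximum is attained. Then $\kappa=-L\mu$ on $S$.

If $b\in S$ has a neighbor outside $S$, then $\kappa_b<0$, so $\theta_b=-\pi$. Since $d_b\ge0$ by \eqref{eq:sign}, every neighbor of $b$ also has angle $-\pi$. Now lower $\mu$ on $S$ by a small $t>0$. This raises $\kappa$ at such buses $b$, where it stays negative. It lowers $\kappa$ at their neighbors outside $S$, where the angle is $-\pi$, and it leaves $\kappa$ unchanged elsewhere. All brackets in \eqref{eq:gap} remain zero, which contradicts the choice of the pair. The argument for the minimum is symmetric.
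\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:cutoff}]
Take the pair from Lemma~\ref{lem:max}, and let $H=\max\{\|\mu\|_\infty,\|\lambda\|_\infty\}$. We may assume that $H>1$. Then there is a saturated line $k^*$ such that $|\lambda_{k^*}|=H$, or $|\mu|=H$ at one of its ends. Put $\varphi=\varphi^{k^*}$, $w=\varphi^2$, and $v=\varphi\mu$, and define
\begin{gather*}
X=\sum_bw_b|\mu_bd_b|+\sum_k\bar w_k\overline F_k|\lambda_k|+\pi\sum_bw_b|\kappa_b|,\qquad W=\sum_bw_bD_b,\\
Y=\ang{\overline{v^2}\,(\nabla\theta)^2}^{1/2},\qquad Z=\ang{\bar w\big(\xi^2+(\nabla\mu)^2\big)}^{1/2},\qquad a=\sqrt{HX/\tau},\qquad e=H\sqrt{E(\varphi)}.
\end{gather*}
If $|\lambda_{k^*}|=H$, then $a^2\ge H^2B_{k^*}$. Otherwise, the term of $k^*$ gives $Y^2\ge H^2\tau^2B_{k^*}/2$. In both cases
\begin{equation}\label{eq:below}
\max\{a,Y\}\ge0.7\,H\tau\sqrt{B_{k^*}}.
\end{equation}
We now bound $a$ and $Y$ from above. We use $\nabla w=2\bar\varphi\nabla\varphi$, $\bar\varphi^2\le\bar w$, and the fact that $x^2\le sx+t$ implies $x\le s+\sqrt t$ for $s,t\ge0$.

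\medskip\noindent\textbf{Claim 1:} \emph{$Z\le a+4e$.}

Since $B_k\lambda_k^2\le(H/\tau)\overline F_k|\lambda_k|$ and $2\le\pi/\tau$, the first two terms on the right of \eqref{eq:energy} sum to at most $HX/\tau=a^2$. By Cauchy--Schwarz, the last term is at most $4H\|\bar\varphi\xi\|_B\|\nabla\varphi\|_B\le4eZ$. So $Z^2\le a^2+4eZ$.

\medskip\noindent\textbf{Claim 2:} \emph{$Y\le8.1a+32e$.}

For every $g$ we have $\ang{\nabla\theta\,\nabla g}=\sum_bd_bg_b$. Taking $g=v^2\theta$ gives
\[
Y^2=\sum_bd_bv_b^2\theta_b-2\ang{\bar\theta\,\bar v\,\nabla\theta\,\nabla v}\le\pi HX+2\pi Y\|\nabla v\|_B .
\]
Here $HX\le a^2$, and $\|\nabla v\|_B=\|\bar\varphi\nabla\mu+\bar\mu\nabla\varphi\|_B\le Z+e\le a+5e$. Hence $Y\le\sqrt\pi\,a+2\pi(a+5e)$, which implies the claim.

\medskip\noindent\textbf{Claim 3:} \emph{$a\le33e/\tau+\sqrt{2HW/\tau}$.}

Take $g=w\mu$ in the identity used for Claim 2, and $g=w\theta$ in \eqref{eq:test}. This gives
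\[
\sum_bw_b\mu_bd_b=\ang{\nabla\theta\,(\bar w\nabla\mu+\bar\mu\nabla w)},\qquad
\pi\sum_bw_b|\kappa_b|=-\ang{\xi\,(\bar w\nabla\theta+\bar\theta\nabla w)}.
\]
Add the two equations and use $B_k\nabla\theta_k(\xi_k-\nabla\mu_k)=\overline F_k|\lambda_k|$ to obtain
\[
\sum_bw_b\mu_bd_b+\sum_k\bar w_k\overline F_k|\lambda_k|+\pi\sum_bw_b|\kappa_b|=\ang{\nabla w\,(\bar\mu\nabla\theta-\bar\theta\xi)}.
\]
By \eqref{eq:sign}, the left side is at least $X-2W$. The right side is at most $2\sqrt{E(\varphi)}\,(\|\bar\varphi\bar\mu\nabla\theta\|_B+\pi Z)$. Since $\bar\varphi\bar\mu=\bar v-\frac14\nabla\varphi\nabla\mu$ and $|\nabla\mu\nabla\theta|\le4\pi H$, we have $\|\bar\varphi\bar\mu\nabla\theta\|_B\le Y+\pi e$. Multiplying by $H$ and applying Claims 1 and 2,
\[
\tau a^2\le2HW+2e(Y+\pi e+\pi Z)\le2HW+23ea+100e^2 .
\]
The claim follows because $\tau\le1$.

\medskip
By Claims 2 and 3,
\[
\max\{a,Y\}\le8.1a+32e\le300e/\tau+12\sqrt{HW/\tau}.
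\]
The hypothesis on $E(\varphi)$ gives $300e/\tau\le0.3H\tau\sqrt{B_{k^*}}$. Comparing with \eqref{eq:below}, we get $0.4H\tau\sqrt{B_{k^*}}\le12\sqrt{HW/\tau}$. That is, $H\le900W/(\tau^3B_{k^*})$.
\end{proof}

\subsection{Proofs of Theorem \ref{thm:duals} and Corollary \ref{cor:cuts}}\label{sec:proof-duals}

\begin{lemma}\label{lem:log}
In a $(2,\Gamma)$-regular instance, for every bus $b$ and integer $j\ge1$, there is $\psi^b:\mathcal B\to[0,1]$ that equals $1$ on $\ball(b,1)$, vanishes outside $\ball(b,2^j)$, and has energy at most $4\Gamma^2/j$ in the intact network.
\end{lemma}

\begin{proof}
Let $\psi^b$ depend only on the distance from $b$. Give it the value $1$ at $b$ and the value $1-i/j$ at distance $2^i$ for $0\le i\le j$. Interpolate linearly in between, and set it to $0$ beyond $2^j$. For each $i<j$, at most $\Gamma4^{i+1}$ lines lie between distances $2^i$ and $2^{i+1}$. Each contributes at most $\Gamma/(j2^i)^2$ to the energy, and no other line contributes.
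\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:duals}]
Take $\tau=\Gamma^{-2}$ and $j=4\cdot10^6\,\Gamma^{11}$, and let $\varphi^k=\psi^b$ for an end $b$ of $k$. Then $E(\varphi^k)\le10^{-6}\Gamma^{-9}\le10^{-6}\tau^4B_k$, and the demand in the support of $\varphi^k$ is at most $\Gamma^24^j$. Theorem~\ref{thm:cutoff} gives $M=900\,\Gamma^94^j$.

The other multipliers of the single-level reformulation are recovered from $(\mu,\lambda)$. The dispatch bound has multiplier $\mu_b^+$. The upper and lower bounds on load shed have multipliers $(\mu_b-1)^+$ and $(1-\mu_b)^+$. Up to sign, Ohm's law on a surviving line has multiplier $\xi_k$. On a lost line, Ohm's law has multiplier $0$ and the flow bound has multiplier $\nabla\mu_k$. All of these have absolute value at most $3M$.
\end{proof}

\begin{proof}[Proof of Corollary \ref{cor:cuts}]
Obtain $p$ and $l$ from $p^0$ and $l^0$ by setting the entries of lost generators and lost loads to zero. Then $(\theta^0,p,l)$ satisfies the inequalities of \eqref{eq:primal}, and its residual $\rho$ satisfies
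\begin{equation}\label{eq:residual}
\|\rho\|_1\le2\sum_{\text{lost lines}}|f^0_k|+\sum_{\text{lost generators}}p^0_b+\sum_{\text{lost loads}}(D_b-l^0_b).
\end{equation}
By \eqref{eq:gap} and Theorem~\ref{thm:duals}, $z(A)\le\Delta(A)+\sum_bl_b+M\|\rho\|_1$. Part (a) follows, since $\Delta(A)+\sum_bl_b=\sum_bl_b^0+\sum_{\text{lost loads}}(D_b-l^0_b)$ and $M\ge1$.

A relay touches at most $\Gamma^3$ buses, and a bus meets at most $\Gamma$ lines. The angle bounds give $|f^0_k|\le2\pi\Gamma$, and hence $p^0_b\le\Gamma+2\pi\Gamma^2$. So both $\Delta(A)$ and the right side of \eqref{eq:residual} are $O(|A|)$, with constants depending only on $\Gamma$. If $l^0=0$, part (a) therefore gives $z^*=O(U)$.

Let $n_D$ be the number of nonzero loads. Then $z^*\le\Gamma n_D$. On the other hand, the attacker can disconnect $\min\{U,n_D\}$ loads directly, with or without Ohm's law. Since NFLB is at least the optimal value of the network flow restriction,
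\begin{equation}\label{eq:trivial}
z^*\ge\mathrm{NFLB}\ge\min\{U,n_D\}/\Gamma .
\end{equation}
This proves (b).
\end{proof}

\subsection{Proofs of Lemma \ref{lem:partition} and Theorem \ref{thm:scheme}}\label{sec:proof-scheme}

\begin{proof}[Proof of Lemma \ref{lem:partition}]
We use the construction of \citet{CKR}. Let $r_0=2^j+\Gamma$. Choose an integer $r\ge r_0$ such that $2r_0(1+\ln q)/r\le1/j$, where $q=36\Gamma r^2$. Color the buses greedily with $q$ colors so that distinct buses within $6r$ hops have different colors. For each ordering of the colors and each $t\in\{r+1,\dots,2r\}$, assign every bus to the bus of earliest color within $t$ hops of it. Buses with the same assignment form a cluster. This gives $q!\,r$ partitions, whose clusters have at most $4\Gamma r^2$ buses.

Choose the ordering and $t$ independently and uniformly. Fix $b$, and list $\ball(b,3r)$ as $c_1,c_2,\dots$ in nondecreasing distance from $b$. These buses have distinct colors. Let $c_i$ have the earliest color in $\ball(b,t+r_0)$. If $c_i$ is within $t-r_0$ hops of $b$, then all of $\ball(b,r_0)$ is assigned to $c_i$. Otherwise, the distance from $b$ to $c_i$ lies in $(t-r_0,t+r_0]$, and $c_i$ precedes $c_1,\dots,c_{i-1}$ in color. For a given $i$, these two events occur together with probability at most $2r_0/(ri)$. Summing over $i\le q$ gives at most $1/j$.
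\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:scheme}]
Observation~\ref{obs:separate} gives $\hat z\le z(\hat A)\le z^*$. For the upper bounds, let $A$ be an optimal attack, let $(\mu,\lambda)$ be given by Theorem~\ref{thm:duals}, and let $\tau=\Gamma^{-2}$. Write $\Phi=\Phi_A(\mu,\lambda)$ and $\Psi=\Psi_A(\mu,\lambda)$, and put
\[
K=\Delta(A)+\sum_bD^A_b\min\{\mu_b^+,1\}\ \le\ \|D\|_1.
\]
Since $\Phi,\Psi\ge0$ and $\Phi+\Psi\le K$, both are at most $K$. Taking $w\equiv1$ in \eqref{eq:energy} gives
\begin{equation}\label{eq:global}
\|\xi\|_B^2+\|\nabla\mu\|_B^2\le M\Psi/\tau\le MK/\tau .
\end{equation}
Below, implied constants depend only on $\Gamma$.

\medskip\noindent\textbf{Claim 1:} \emph{$z^*-\hat z=O(j^{-1/3}K)$.}

Let $\delta=j^{-1/3}$. Let $T$ consist of the buses with $D_b>0$ at which the load is lost or $\mu_b>\delta$. Then $|T|\le\Gamma K/\delta$. Call $b$ \emph{padded} if $\ball(b,2^j+\Gamma)$ lies in one cluster. By Lemma~\ref{lem:partition}, some listed partition leaves at most $|T|/j$ buses of $T$ unpadded. Fix this partition, and let $S$ be the set of buses in no core. No bus of $S$ is within $2^j$ hops of a padded bus, so $|T\cap S|\le|T|/j$.

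Let $\chi$ have minimum energy among functions equal to $0$ on $S$ and to $1$ on $T\setminus S$. By truncation, we may take its values in $[0,1]$. One competitor is the pointwise maximum of the functions $\psi^b$ of Lemma~\ref{lem:log} for padded $b\in T$ and the indicators of the unpadded buses of $T\setminus S$. The energy of a maximum is at most the sum of the energies, and the indicator of a bus has energy at most $\Gamma^2$. Thus
\[
E(\chi)\le5\Gamma^2|T|/j=O(\delta^2K).
\]
The vector $L\chi$ is nonnegative on $T\setminus S$, nonpositive on $S$, and zero elsewhere. Its entries sum to zero, so $\|L\chi\|_1=2\chi^\top L\chi=2E(\chi)$.

Split the dual solution into
\[
(\mu',\lambda')=(\chi\mu,\bar\chi\lambda)\qquad\text{and}\qquad(\mu'',\lambda'')=(\mu-\mu',\lambda-\lambda').
\]
Then $\xi'=\bar\chi\xi+\bar\mu\nabla\chi$. On a line oriented away from $b$, we have $\bar\chi=\chi_b-\frac12\nabla\chi$ and $\bar\mu=\mu_b-\frac12\nabla\mu$. It follows that $\kappa'=\chi\kappa+\zeta$ and $\kappa''=(1-\chi)\kappa-\zeta$, where
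\[
\zeta_b=-\mu_b(L\chi)_b+\frac12\sum_{k\ni b}B_k\nabla\chi_k(\xi_k+\nabla\mu_k).
\]
By Cauchy--Schwarz and \eqref{eq:global},
\[
\|\zeta\|_1\le2ME(\chi)+\sqrt{2E(\chi)MK/\tau}=O(\delta K).
\]
The generator and thermal terms of $\Psi_A$ split exactly, so
\[
\Psi_A(\mu',\lambda')+\Psi_A(\mu'',\lambda'')\le\Psi+2\pi\|\zeta\|_1 .
\]
Next, at every bus with $D^A_b>0$,
\[
\min\{\mu_b,1\}\le\min\{\mu'_b,1\}+\delta\min\{\mu''_b/\delta,1\}+\mathbf 1_{T\cap S}(b).
\]
On $T\setminus S$ this holds because $\mu'_b=\mu_b$. On $T\cap S$ the right side exceeds $1$. Outside $T$, both $\mu'_b$ and $\mu''_b$ are at most $\delta$, and both sides equal $\mu_b$. Since $\Psi_A$ is positively homogeneous, the last two displays give
\[
\Phi\le\Phi_A(\mu',\lambda')+\delta\,\Phi_A(\mu''/\delta,\lambda''/\delta)+\Gamma|T\cap S|+2\pi\|\zeta\|_1 .
\]
By optimality of $(\mu,\lambda)$, the second term on the right is at most $\delta\Phi\le\delta K$. Hence $\Phi_A(\mu',\lambda')\ge\Phi-O(\delta K)$.

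Finally, $\mu'$ vanishes on $S$, and $\lambda'$ vanishes on lines with both ends in $S$. So $(\mu',\lambda')$ is a sum of pairs allowed in the problems $z_Q(A)$. The lost loads outside the cores lie in $T\cap S$. Therefore
\[
\hat z\ge\sum_Qz_Q(A)\ge\Delta(A)-\Gamma|T\cap S|+\Phi_A(\mu',\lambda')\ge z^*-O(\delta K).
\]
This proves Claim 1. Part (a) follows because $K\le\|D\|_1$.

\medskip\noindent\textbf{Claim 2:} \emph{If the instance has margin $\sigma$, then $K=O((1+1/\sigma)U)$.}

Take a dispatch of the intact network that serves $(1+\sigma)D$, and divide it by $1+\sigma$. The result $(\theta^0,f^0,p^0,0)$ serves $D$ and uses at most a $1/(1+\sigma)$ fraction of every generation, thermal, and angle bound. Define $p$ and $\rho$ as in the proof of Corollary~\ref{cor:cuts}, so that $\|\rho\|_1=O(U)$. The last three sums in \eqref{eq:gap} total at least $\frac\sigma{1+\sigma}\Psi$. Since $\Phi\ge0$,
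\[
\Psi\le(1+1/\sigma)M\|\rho\|_1 .
\]
Multiplying $D^A=p+\rho-L\theta^0$ by $\mu^+$ gives
\[
\sum_bD^A_b\mu_b^+\le\Psi+M\|\rho\|_1+\pi\|L\mu^+\|_1 .
\]
For the last term we use a discrete form of Kato's inequality. If $\mu_b>0$, then $(L\mu^+)_b\le(L\mu)_b$, and otherwise $(L\mu^+)_b\le0$. The entries of $L\mu^+$ sum to zero, so
\[
\|L\mu^+\|_1\le2\|L\mu\|_1\le2\|\kappa\|_1+4\ang{|\lambda|}\le4\Psi/\tau .
\]
Together with $\Delta(A)=O(U)$, this proves Claim 2.

\medskip
We also have $K\le\Gamma n_D$. By \eqref{eq:trivial}, it follows that $K=O((1+1/\sigma)z^*)$. Claim 1 now gives part (b) for sufficiently large $j$.
\end{proof}

\subsection{Proof of Theorem \ref{thm:lower}}\label{sec:proof-lower}

With one relay per bus, an attack is a set of buses. We first describe the network used in both parts.

\paragraph{The base network.}
Fix a rational $\beta$ with $2^{2/\alpha}\le\beta<2$. For $J\ge2$, let $N=2^J$ and $t_i=\lceil\beta^{\min\{i,J-i\}}\rceil$ for $1\le i\le J$. In a complete binary tree of depth $J$, replace each edge between depths $i-1$ and $i$ by a path of $t_i$ lines. We call the original vertices \emph{junctions}.

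Take two copies of this tree: a \emph{supply tree} with root $a$ and leaves $u_1,\dots,u_N$, and a \emph{demand tree} with root $c$ and corresponding leaves $v_1,\dots,v_N$. Add the lines $(u_i,v_i)$, a line $k_0=(a,c)$, and a bus $y$ joined to $c$. Each $v_i$ has demand $1$, and each of $u_1,\dots,u_N,y$ has generation capacity $2$. All susceptances are $1$. Line $k_0$ has a thermal limit $F_0$ chosen below. Every other limit is $7$, which the angle bounds make redundant. This network is planar.

Put
\[
R=\sum_{i=1}^Jt_i2^{-i},\qquad I^*=\frac1{2R+1+1/N}.
\]
Since $t_1=2$ and $\beta<2$, we have $1\le R=O(1)$, and each tree has $\sum_i2^it_i=O(N)$ lines. In this subsection, implied constants depend only on $\alpha$.

For part (b) we will add an \emph{attachment}. This is a network without load, joined to the base network only at some junctions of the demand tree, called \emph{ports}. The ports have a common depth $i_0$ with $1\le i_0<J$. Let
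\[
R'=\sum_{i>i_0}t_i2^{-i},\qquad\omega=(R'+1/N)I^*.
\]

\begin{lemma}\label{lem:average}
Suppose that $y$ is attacked and no bus of either tree is. If a dispatch sends flow $I$ from $a$ to $c$ and generates a total of $x$ in the attachment, then it serves exactly $N(I+\omega x)/I^*$ units of load.
\end{lemma}

\begin{proof}
Group the buses of each tree into layers by their distance from the root within the tree. By symmetry of the tree, the average angles of two consecutive layers differ by the total flow between them divided by the number of lines between them. This flow is $I$ in the supply tree and between $c$ and the ports, and it is $I+x$ beyond the ports. So the average of $\theta_{u_i}-\theta_{v_i}$ is $(2R+1)I+R'x$. The loads receive $N$ times this amount over the lines $(u_i,v_i)$, and they receive $I+x$ from the demand tree.
\end{proof}

\paragraph{Responses of the defender.}
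For an attack $A$, form a \emph{circuit} from the surviving network as follows. Delete the lines $(u_i,v_i)$. Merge the surviving $u_i$ into a \emph{source} held at potential $1$. Whenever both $u_i$ and $v_i$ survive, join $v_i$ by a unit resistor to a \emph{ground} held at potential $0$, and call $v_i$ \emph{grounded}. Components containing neither the source nor the ground get potential $0$ unless we say otherwise.

Let $\theta$ be a potential on the circuit whose injections, apart from the source and ground, are made by generators within their capacities. Call $\theta$ \emph{admissible} if $0\le\theta\le3$, if $\theta\le1$ on the supply tree and at grounded buses, and if $k_0$ is within its limit.

An admissible potential, shifted by $-3/2$, is a feasible dispatch. Indeed, each surviving $u_i$ produces between $0$ and $2$. Each grounded $v_i$ receives $\theta_{v_i}$ from the tree and $1-\theta_{v_i}$ from $u_i$, so it is fully served. Therefore
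\begin{equation}\label{eq:admissible}
z(A)\le|A|\quad\text{whenever an admissible potential exists.}
\end{equation}

Let $h$ be the harmonic potential of the circuit, with no further injections. Its values lie in $[0,1]$, so it is admissible if it respects the limit of $k_0$. In particular, this holds when $c$ is attacked. For the intact circuit, call this potential $h^*$. It carries current $I^*$ on $k_0$, has energy $I^*$, and equals $\omega$ on the attachment.

If $y$ and $c$ both survive, there is also an admissible potential. Set the supply tree and $c$ to $1$, and extend harmonically over the demand tree and attachment. Let $y$ supply the current leaving $c$, which is at most $2$. Then $k_0$ carries nothing, and $\theta_y\le3$.

When $A=\emptyset$, this last potential has $y$ producing $1/(R+1/N)\le1$, each $u_i$ producing at most $1$, and all values in $[0,2]$. Doubling it and shifting by $-2$ serves $2D$. So the instance has margin $1$.

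\paragraph{Proof of part (a).}
Use no attachment, and set $F_0=I^*/2$ and $U=1$. By Lemma~\ref{lem:average}, $z(\{y\})\ge N/2$. By \eqref{eq:admissible}, every other attack sheds at most $1$. Without Ohm's law, attacking $y$ sheds nothing, while attacking $v_1$ sheds $1$. So the network flow restriction does not select $y$, and $\mathrm{NFLB}=1$.

If the limit of $k_0$ were $I^*$, then $h$ would show that attacking $y$ sheds nothing. Weak duality for that instance says that $\Phi_{\{y\}}(\mu,\lambda)-\frac12I^*|\lambda_{k_0}|\le0$ for all $(\mu,\lambda)$. Hence every optimal pair has $|\lambda_{k_0}|\ge N/I^*\ge N$. Since $n=O(N)$, part (a) follows once regularity is checked, which we do at the end.

\paragraph{Proof of part (b).}
Minimum bisection is NP-hard on $3$-regular graphs \citep{BCLS}. In such a graph, a set of $\nu$ vertices with $s$ outgoing edges spans $(3\nu-s)/2$ edges. So the following problem is NP-hard: given a $3$-regular graph $G_0$ with $n_0$ vertices, an integer $\nu\le n_0$, and an integer $1\le e_0\le3n_0/2$, decide whether some set of at most $\nu$ vertices spans at least $e_0$ edges. We may assume that $n_0$ is larger than any constant depending on $\alpha$ and $\varepsilon$.

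Let $i_0=\lceil\log_2n_0\rceil$ and $\Lambda=4n_0$. The attachment has a \emph{vertex bus} for each vertex of $G_0$, joined by a line to its own port. For each edge of $G_0$, it has a path with $\Lambda$ interior buses between the two vertex buses. The \emph{near tree} is the part of the demand tree from $c$ through the junctions of depth $i_0$.

Let $m$ be the number of buses in the attachment and the near tree. For $J\ge2i_0$, this number does not depend on $J$, is polynomial in $n_0$, and is at least $2^{i_0}$. Choose $N$ to be the least power of two with $N\ge m^{10/\varepsilon}$, which ensures $J\ge2i_0$.

Give each interior bus of an edge path a \emph{small generator} of capacity $\delta=m^{-7}$, and set
\[
q=\Lambda(3n_0/2-e_0),\qquad F_0=I^*-\omega\delta(q+\tfrac12),\qquad U=\nu+1 .
\]
The construction takes polynomial time, and $n=O(N)$. We have $q+1\le m$ and $I^*/(2m)\le\omega\le1$. Hence $I^*-F_0\le m^{-6}$ and $F_0\ge I^*/2$.

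\medskip\noindent\textbf{Claim 1:} \emph{If the answer is yes, then $z^*\ge N/(4m^8)$.}

Attack $y$ and at most $\nu$ vertex buses that span at least $e_0$ edges. At least $\Lambda e_0$ small generators are left in islands without load, so the attachment produces at most $\delta q$. By Lemma~\ref{lem:average}, the load shed is at least
\[
N-\frac{N(F_0+\omega\delta q)}{I^*}=\frac{N\omega\delta}{2I^*}\ge\frac N{4m^8}.
\]

\medskip\noindent\textbf{Claim 2:} \emph{If the answer is no, then $z^*\le U$.}

Let $|A|\le U$. We find an admissible potential. By the responses above, we may assume that $y$ is attacked and that $h$ carries a current $I>F_0$ on $k_0$. Since $k_0$ separates the source from the ground, $I$ is the total current and equals the energy of $h$.

The function $h^*-h$ vanishes at the source and ground, so it is orthogonal to $h$ in the energy of the attacked circuit. Writing $E'$ for that energy, we obtain
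\begin{equation}\label{eq:pyth}
E'(h^*-h)+(\text{energy of $h^*$ on the removed resistors})=I^*-I\le m^{-6}.
\end{equation}
Under $h^*$, each line of the near tree carries at least $I^*/m$. Since $(I^*/m)^2>m^{-6}$, no bus of the near tree is attacked.

Call a small generator \emph{live} if it is still connected to a port. We show that at least $q+1$ are live. At most $\nu$ buses of the attachment are attacked. Call an edge of $G_0$ \emph{blocked} if its path, including its two ends, contains at least two attacked buses. Each unattacked end of a blocked edge can be charged to its own attacked interior bus of that edge. So the ends of the blocked edges form a set of at most $\nu$ vertices, and there are at most $e_0-1$ blocked edges. On any other edge, every unattacked small generator is live. Hence at most $\Lambda(e_0-1)+\nu<\Lambda e_0$ small generators fail to be live, as required.

A live generator $b$ is joined to $c$ by a path of fewer than $m$ lines. The effective resistance from $c$ to the source is $(1-h_c)/I\le2/I^*\le m$. So the effective resistance from $b$ to the source is at most $2m$. By \eqref{eq:pyth} and the Dirichlet principle,
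\[
|h_b-\omega|\le\sqrt{2m\cdot m^{-6}}\le\frac{I^*}{4m^2}\le\frac\omega{2m}.
\]
By reciprocity, injecting one unit at $b$ reduces the current leaving the source, and hence the flow on $k_0$, by $h_b$. Running $q+1$ live generators at capacity therefore reduces this flow by at least
\[
(q+1)\,\delta\omega\Big(1-\frac1{2m}\Big)\ge\omega\delta\big(q+\tfrac12\big)=I^*-F_0\ge I-F_0 .
\]
Run them at the common level that makes the flow exactly $F_0$, and let $\theta$ be the resulting potential.

It remains to check admissibility. A unit injection at a live generator raises each potential by an amount between $0$ and $2m$. So $0\le\theta\le1+2m^2\delta\le2$. Current only leaves the supply tree at $a$, so $\theta\le1$ there. At a grounded bus, $\theta$ is at most the total current into the ground, which is at most $F_0+m\delta\le1$. Thus $\theta$ is admissible, and Claim 2 follows from \eqref{eq:admissible}.

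\medskip
Since $U\le m$, the two cases differ by a factor of at least $N/(4m^9)\ge N^{1-0.9\varepsilon}/4>n^{1-\varepsilon}$.

\paragraph{Regularity.}
The maximum degree is $4$, and $F_0\ge I^*/2=\Omega(1)$, so only the growth of balls needs proof. Count $y$ and the vertex buses as junctions too. The network is then a union of \emph{segments}, that is, paths between junctions whose interior buses have degree two.

Fix a ball of radius $r$, and call a segment \emph{short} if it has at most $2r$ lines. The junctions in the ball lie in one component of the graph of short segments. If there are $s$ of them, the ball has at most $(4r+1)(s+1)$ buses.

Let $\ell=\lfloor\log_\beta2r\rfloor$, so that $2^\ell\le(2r)^{\alpha/2}$. If $J\le2\ell+1$, then the whole network has $O(2^J)=O(r^\alpha)$ buses. Otherwise, the short tree segments are those at depths $i\le\ell$ and $i\ge J-\ell$, and at least one depth in between is not short. A component of short segments in the base network is then a single junction, the top parts of the two trees together with $y$, or a matching pair of bottom subtrees. Each has $O(2^\ell)$ junctions.

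The vertex buses at most double these counts. The edge paths are short only if $2r>4n_0$. In that case $i_0\le\ell$, so all ports already lie in the top component. Therefore the ball has $O(r2^\ell)=O(r^{1+\alpha/2})=O(r^\alpha)$ buses. Taking $\Gamma$ large enough in terms of $\alpha$ completes the proof. \qed

\subsection{Proof of Proposition \ref{prop:limits}}\label{sec:proof-limits}

For (a), use the base network with $t_i=2^i$ and $F_0=I^*/2$. Now $R=J$ and $n=O(N^2)$. Every component of short segments has $O(r)$ junctions, so balls have $O(r^2)$ buses, with an absolute constant. Also $F_0\ge1/(4J+4)$. For large $J$, the instance is thus $(2,4J+4)$-regular. The proof of Theorem~\ref{thm:lower}(a) shows that every optimal pair for the attack $\{y\}$ has $|\lambda_{k_0}|\ge2^J$.

For (b), keep $t_i=2^i$, delete $y$, replace each line $(u_i,v_i)$ by a path of $J$ lines, and consider the empty attack. Balls still have $O(r^2)$ buses. The averaging in Lemma~\ref{lem:average} shows that a dispatch with flow $I$ on $k_0$ serves $NI/I'$ units, where $I'=(2+1/J+1/N)^{-1}\in[\frac14,\frac12]$. When every $u_i$ produces $1$ and all load is served, $k_0$ carries $I'$ and, by symmetry, no line carries more than $1$. Without angle bounds, the load shed is therefore $0$ for the limit $I'$ and at least $N/2$ for the limit $F_0=I'/2\ge\frac18$. As before, weak duality gives $|\lambda_{k_0}|\ge N=\Omega(\sqrt n)$.

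For (c), we reduce from vertex cover in graphs of maximum degree $3$, which is NP-hard \citep{GJS}. Given such a graph with $n_0$ vertices, insert $2n_0$ new vertices into each edge. This raises the size of a minimum vertex cover by exactly $n_0$ per edge. Place a bus on every vertex and every edge of the new graph, and join incident pairs by lines with unit susceptance and unit limit. Give each edge bus demand $1$ and generation capacity $2$. Give each vertex a relay that controls the loads on its incident edges.

This instance has margin $1$. Taking the original vertices as junctions, a segment is short only if $n_0\le2r$, so balls have $O(r^2)$ buses. Finally, $z^*=\|D\|_1$ exactly when the new graph has a vertex cover of size at most $U$. \qed

\end{document}
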